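# Shape calculus for multi-phase unfitted finite elements at degenerate interfaces, with sharp regularity for piecewise linear level sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact shape derivatives for unfitted discretisations with several level-set functions have been derived for piecewise linear level sets under general-position assumptions. We remove these assumptions. For piecewise linear level sets on a simplicial mesh, we compute the one-sided first-order expansion of the integral of a cellwise $C^1$ function over any phase, interface or junction, at every configuration and in every direction. For level sets of arbitrary degree we obtain a closed formula under a rank condition. For domain integrals, this condition only requires that no level-set gradient vanishes on its zero set. We also introduce an integer transversality index and a recursion that gives all derivatives up to the order that the index permits. In the piecewise linear case the index is exact: for $1\le k\le m$, the integral of a fixed, cellwise smooth, positive function over an $m$-dimensional phase, interface or junction is $C^k$ near a configuration if and only if the index exceeds $k$.

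## 1. Introduction

Topology optimisation is increasingly used to design components made of several materials. Level-set methods suit this task because they keep the material interfaces sharp, and the signs of $n$ level-set functions describe up to $2^n$ phases. Unfitted finite element methods integrate over these phases and their interfaces on a fixed background mesh. A gradient-based optimiser therefore needs the derivatives of such cut integrals with respect to the level-set coefficients.

Berggren [1] derived these derivatives for one piecewise linear level-set function. Wegert et al. [2] allowed the interface to meet the outer boundary. They also computed shape Hessians by automatic differentiation, noting that an analytic counterpart was missing in this framework. Gangl and Gfrerer [3] obtained nodal sensitivities in two dimensions, and Shahan and Walker [4] proved differentiability of bulk functionals for a single level set of arbitrary degree.

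The closest work to ours is that of Wegert, Berggren and Challis [5]. Their Theorems 3.10, 3.15 and 3.18 give first derivatives of domain and interface integrals for several piecewise linear level sets, one of which is perturbed by a basis function. Manyer and Wegert [6] extended this calculus to manifolds and mapped domains. They keep the parametric cut linear and away from the mesh nodes, and they identify curved cuts within a cell as an open extension.

The results of [5] rely, to varying extents, on two conditions. Interfaces should avoid the mesh nodes, and they should meet each other and the mesh facets in general position. Almost every configuration has these properties, but optimal ones need not. If two phases whose sign patterns differ in two places are to share an interface, then two zero level sets must coincide. The thin separating layer in the three-dimensional example of [5, Section 6.1] reflects this constraint.

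Here we develop a calculus that includes such configurations. It covers simultaneous perturbations of all level sets and junctions of every codimension.

1. For level sets of any degree, we give a formula for the semiderivative whenever a transversality index $\rho$ is at least one (Theorem 3.2). For domain integrals, this allows interfaces to touch, to coincide and to run along the mesh.
2. For piecewise linear level sets on simplices, we remove every geometric assumption (Theorem 3.5).
3. For level sets of any degree, $\rho\ge k$ and a $C^k$ integrand give $C^{k-1,1}$ regularity and a recursion for the derivatives (Theorem 4.1).
4. For piecewise linear level sets on simplices and fixed smooth positive integrands, we characterise the configurations near which the integral is $C^k$ (Theorem 4.5).

Several ingredients have precedents. Uryasev [7] differentiated integrals over sets defined by inequalities under an independence condition on the active gradients. Birgin, Laurain and co-authors treated minimisation diagrams [8] and unions of balls [9], obtaining for the latter Hessians with corner terms and an analysis of singular examples. Differentiation of sets along one-dimensional fibres appears in Khmaladze and Weil [10]. For hyperplanes that move by translation, the link between linear dependence and smoothness is classical in spline theory [11], as are formulas for jumps across walls [12]. Section 4 adapts these ideas to interfaces that also tilt, and shows that the jumps of neighbouring cells do not cancel identically.

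Section 2 defines the cut integrals and the index. Section 3 treats first derivatives, and Section 4 treats higher derivatives and sharpness. Section 5 gives two examples, and Section 6 concludes.

## 2. Multi-phase cut integrals

### 2.1. Phases, interfaces and junctions

Let $\mathcal T_h$ be a finite conforming mesh of closed convex polytopes covering the background domain $D\subset\mathbb R^d$. Let $\mathcal V_h$ be a finite-dimensional space of continuous functions that are polynomial on each cell. By the *linear case* we mean that the cells are simplices and $\mathcal V_h$ is the space of all continuous piecewise linear functions.

Let $\phi=(\phi_1,\dots,\phi_n)\in\mathcal V_h^n$. After changing signs, any given phase has the form $\{\phi_1<0,\dots,\phi_n<0\}$.

We treat level sets and mesh facets alike. Write a cell as $K=\{\psi_j\le0,\ j\in\mathcal B_K\}$, with one affine function for each facet. In the linear case, $\mathcal B_K$ indexes the vertices $x_j$ of $K$, and $\psi_j=-\lambda_j$, where $\lambda_j$ is the barycentric coordinate. For $1\le i\le n$, let $\psi_i$ be the polynomial $\phi_i|_K$. The *constraints* of $K$ are the functions $\psi_j$ with
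$$j\in\mathcal I_K=\{1,\dots,n\}\sqcup\mathcal B_K .$$
A direction $w\in\mathcal V_h^n$ changes $\psi_j$ to $\psi_j+w_j$, where $w_j=0$ for $j\in\mathcal B_K$.

For $A\subset\mathcal I_K$, define
$$
\begin{aligned}
Z_A&=\{x:\ \psi_i(x)=0\ (i\in A),\ \ \psi_j(x)\le0\ (j\notin A)\},\\
\Gamma_A&=\{x\in Z_A:\ \psi_j(x)<0\ (j\notin A),\ \ (\nabla\psi_i(x))_{i\in A}\text{ is linearly independent}\}.
\end{aligned}
$$
Put $m=d-|A|$. We write $\mathrm dS$ and $\mathrm d\gamma$ for Hausdorff measure of dimension $m$ and $m-1$. The functionals of interest are
$$
J_A^K(\phi;g)=\int_{\Gamma_A}g(x,\phi)\,\mathrm dS,\qquad J_A=\sum_{K\in\mathcal T_h}J_A^K\quad\text{for }A\subset\{1,\dots,n\}.
$$
The choices $A=\emptyset$, $|A|=1$ and $|A|\ge2$ give domain, interface and junction integrals. Including a facet index in $A$ gives integrals over cut mesh facets.

We write $g\in C^k$ if on each cell $g$ is the restriction of a $C^k$ function $g_K$ of $(x,\phi)$. Jumps between cells are allowed. By compactness, only the values near $Z_A\times\{\phi\}$ matter for small perturbations. Integrands that depend on normals, or on a smooth metric as in [6], are therefore included.

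### 2.2. The transversality index

**Definition 2.1.** A set $R\subset\mathcal I_K$ is *degenerate* if the gradients $(\nabla\psi_j)_{j\in R}$ are linearly dependent at some point of $Z_R$. The *transversality index* is
$$
\rho_A^K(\phi)=\min\{|R\setminus A|-1:\ R\supset A\text{ is degenerate}\},\qquad \rho_A=\min_K\rho_A^K,
$$
with $\min\emptyset=\infty$.

For example, $\rho_\emptyset\ge1$ holds as soon as, in each cell, $\nabla\phi_i\ne0$ wherever $\phi_i=0$. If $\rho_A\ge1$, the cell boundaries meet $Z_A$ in a $\mathrm dS$-null set, so $J_A$ is the usual integral over the whole phase, interface or junction.

**Proposition 2.2.**

(i) Non-degeneracy of a set $R$ is an open condition on $\phi$. Hence so is $\rho_A^K\ge k$.

(ii) $\rho^K_{A\cup\{j\}}\ge\rho^K_A-1$.

(iii) If $|A|\le d$ and $\rho_A>d-|A|$, then $\rho_A=\infty$.

(iv) In the linear case, let $R=I\cup B$ with $I\subset\{1,\dots,n\}$ and $B\subset\mathcal B_K$, and put $\sigma=\{x\in K:\lambda_j(x)=0,\ j\in B\}$. Then $R$ is degenerate if and only if $Z_R\ne\emptyset$ and the restrictions $(\phi_i|_\sigma)_{i\in I}$ are linearly dependent.

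*Proof.* For (i), suppose that $R$ is degenerate along a convergent sequence of configurations. The points of dependence have a limit point in $K$, which shows that $R$ is degenerate in the limit. Part (ii) follows from the definition. For (iii), a degenerate $R\supset A$ with more than $d+1$ elements has a subset of size $d+1$ containing $A$, and this subset is degenerate.

For (iv), affine functions with a common zero are dependent exactly when their gradients are. The $\lambda_j$ with $j\in B$ form a basis of the affine functions that vanish on $\sigma$, and the claim follows. ∎

## 3. Shape differentiation at degenerate configurations

There are two situations to consider.

- *Index at least one* (Theorem 3.2). The integral is Lipschitz, but several constraints may compete for the same piece of the boundary of $\Gamma_A$.
- *Index below one* (Theorem 3.5). The integral may jump. In the linear case we reduce this situation exactly to the first.

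### 3.1. Preliminaries

Suppose that $\rho^K_A\ge1$. Near $Z_A$, let $N$ be the matrix with rows $\nabla\psi_i$, $i\in A$, and let $w_A=(w_i)_{i\in A}$. The tangential projector and the normal velocity are
$$
P=\mathrm{Id}-N^\top(NN^\top)^{-1}N,\qquad V=-N^\top(NN^\top)^{-1}w_A .
$$
For $A=\emptyset$ we take $P=\mathrm{Id}$ and $V=0$. With $g'(w)$ the derivative of $g$ with respect to $\phi$ in the direction $w$, put
$$
\mathcal D_wg=g'(w)+\nabla g\cdot V+g\operatorname{div}_\Gamma V,\qquad \operatorname{div}_\Gamma V=\operatorname{tr}(P\,DV).
$$
In the linear case $P$ is constant and $PV=0$, so $\operatorname{div}_\Gamma V=0$.

At $x\in Z_A\setminus\Gamma_A$, the active set $E(x)=\{j\notin A:\psi_j(x)=0\}$ is non-empty. For $j\in E(x)$ the set $A\cup\{j\}$ is not degenerate, so $P\nabla\psi_j\neq0$. We define the conormal and the conormal speed by
$$
\nu_j=\frac{P\nabla\psi_j}{|P\nabla\psi_j|},\qquad s_j(w)=-\frac{w_j+\nabla\psi_j\cdot V}{|P\nabla\psi_j|}.
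$$
With $j$ ranging over $E(x)$ and $a^+=\max(a,0)$, set
$$
\Theta(w)=\begin{cases}\min_j s_j&\text{if all the }\nu_j\text{ are equal},\\[2pt] \big(\min_{\nu_j=\nu}s_j+\min_{\nu_j=-\nu}s_j\big)^+&\text{if the }\nu_j\text{ take exactly two values }\pm\nu,\\[2pt] 0&\text{otherwise.}\end{cases}\tag{1}
$$

### 3.2. The conceptual approach

Both non-trivial cases of (1) are visible on the real line for $t>0$. The right endpoint of $\{z<ts_1\}\cap\{z<ts_2\}$ moves with speed $\min(s_1,s_2)$. The interval $\{z<ts_1\}\cap\{-z<ts_2\}$ opens from a point at the rate $(s_1+s_2)^+$.

We cover $\Gamma_A$ locally by curves that cross all active constraints, and apply these two observations on each curve. No parametrisation of the swept region is needed, so convexity plays no role.

### 3.3. Level sets of arbitrary degree

The definitions above make sense for any finite family of smooth functions on $\mathbb R^d$. We use this generality in the following lemma.

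**Lemma 3.1.** Let $(\psi_j)$ be a finite family in $C^\infty(\mathbb R^d)$ with $\rho_A\ge1$. Let $W$ be a finite-dimensional space with linear maps $w\mapsto w_j\in C^\infty(\mathbb R^d)$. Let $g\in C^1(\mathbb R^d\times W)$ vanish for $x$ outside a compact set. Then
$$H(w)=\int_{\Gamma_A(\psi+w)}g(x,w)\,\mathrm dS$$
is Lipschitz near $0$, and
$$
H(w)=H(0)+\int_{\Gamma_A}\mathcal D_wg\,\mathrm dS+\int_{Z_A\setminus\Gamma_A}g\,\Theta(w)\,\mathrm d\gamma+o(|w|).
$$
The third case of (1) occurs only on a $\mathrm d\gamma$-null set. If $g$ is independent of $w$ and $w_A=0$ for all $w\in W$, continuity of $g$ suffices, and the first integral is absent.

*Proof.* It is enough to prove the Lipschitz bound and to compute the right derivative of $H(tw)$ at $t=0$. The difference quotients are then uniformly Lipschitz in $w$, so they converge uniformly on the unit sphere. A dot denotes this right derivative.

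*Step 1: localisation.* By a partition of unity, we may assume that $g$ is supported in a small neighbourhood of a point $x_0$. If $x_0\notin Z_A$, all terms vanish for small $w$. Let $x_0\in Z_A$, and discard the constraints that are negative at $x_0$.

*Step 2: a fixed parameter domain.* Let $X_0(y)$, $y\in\mathbb R^m$, parametrise the manifold $\{\psi_A=0\}$ near $x_0=X_0(0)$. The map
$$(y,\alpha)\mapsto X_0(y)+N(X_0(y))^\top\alpha$$
is a local diffeomorphism. By the implicit function theorem, the manifold $\{\psi_A+w_A=0\}$ is parametrised near $x_0$ by a smooth map
$$X(y,w)=X_0(y)+N(X_0(y))^\top\alpha(y,w),\qquad\alpha(y,0)=0.$$
Differentiating its equation gives $NN^\top\dot\alpha=-w_A$, so $\dot X=V$.

If $m=0$, no further constraint vanishes at $x_0$, because $d+1$ gradients are always dependent. Then $H(w)=g(X(w),w)$ and the claim follows. From now on $m\ge1$.

Let $\mu(y,w)$ be the area element of $X$. Put $G=g(X,w)\mu$ and $\chi_j=(\psi_j+w_j)\circ X$ for $j\in E(x_0)$. The first variation of area is $\dot\mu=\mu\operatorname{div}_\Gamma V$. Hence
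$$
H(w)=\int_{\{\chi_j<0\ \forall j\}}G\,\mathrm dy,\qquad \dot G=\mu\,\mathcal D_wg,\qquad\dot\chi_j=w_j+\nabla\psi_j\cdot V .
$$

*Step 3: fibres.* Each $\nabla_y\chi_j(0,0)$ is non-zero. We can therefore rotate the coordinates $y=(y',z)\in\mathbb R^{m-1}\times\mathbb R$ so that $\partial_z\chi_j(0,0)\ne0$ for all $j$. Split $E(x_0)$ into $E_+$ and $E_-$ according to the sign of this derivative.

On a small box $Q\times(-\delta,\delta)$ and for small $w$, the zero set of $\chi_j$ is a smooth graph $z=h_j(y',w)\in(-\delta,\delta)$. Put
$$a=\max_{j\in E_-}h_j,\qquad b=\min_{j\in E_+}h_j,$$
with $a=-\delta$ or $b=\delta$ if the index set is empty. Then
$$
H(w)=\int_Q\int_a^{\max(a,b)}G\,\mathrm dz\,\mathrm dy' .
$$
The inner integral is Lipschitz in $w$, uniformly in $y'$. This proves the Lipschitz bound.

The derivative $\dot b$ is the minimum of $\dot h_j$ over the indices that attain $b$. Likewise $\dot a$ is the maximum of $\dot h_j$ over the indices that attain $a$. The right derivative of the inner integral is
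$$
\begin{cases}\int_a^b\dot G\,\mathrm dz+G|_{z=b}\,\dot b-G|_{z=a}\,\dot a&\text{if }a<b,\\ G|_{z=b}\,(\dot b-\dot a)^+&\text{if }a=b,\\ 0&\text{if }a>b.\end{cases}\tag{2}
$$
By dominated convergence, $\dot H$ is the integral of (2) over $Q$. The term with $\dot G$ gives $\int_{\Gamma_A}\mathcal D_wg\,\mathrm dS$.

*Step 4: the endpoint terms.* Set $w=0$. Locally, $Z_A\setminus\Gamma_A$ corresponds to the endpoints, other than $\pm\delta$, of the non-empty intervals $[a,b]$.

Each set $\{h_i=h_j,\ \nabla h_i\ne\nabla h_j\}$ is a hypersurface in $Q$, and is empty if $m=1$. It is therefore null, and so are its lifts to the graphs. Away from these sets, all graphs through a point have the same tangent space. The active conormals are then parallel, which proves the claim about the third case of (1).

At such a point,
$$\partial_z\chi_j=|P\nabla\psi_j|\,\nu_j\cdot\partial_zX_0 .$$
Thus two active conormals are equal exactly when their indices lie in the same class $E_\pm$. The number $\tau=|\nu_j\cdot\partial_zX_0|$ is the same for all active $j$, and
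$$\dot h_j=-\dot\chi_j/\partial_z\chi_j=\pm s_j/\tau\qquad\text{for }j\in E_\pm .$$
Consequently each endpoint term in (2) equals $g\mu\Theta/\tau$. Finally, the volume of a parallelepiped is its base times its height, so $\mu\,\mathrm dy'=\tau\,\mathrm d\gamma$ on each graph. The endpoint terms therefore integrate to $\int_{Z_A\setminus\Gamma_A}g\Theta\,\mathrm d\gamma$.

Under the last hypothesis of the lemma, $G$ does not depend on $w$, and only its continuity is used. ∎

**Theorem 3.2.** Let $\rho_A^K(\phi)\ge1$ and $g\in C^1$. Then $J_A^K$ is Lipschitz near $\phi$, and
$$J_A^K(\phi+w)=J_A^K(\phi)+\mathrm dJ_A^K(\phi)(w)+o(|w|)$$
for $w\in\mathcal V_h^n$, where
$$
\mathrm dJ_A^K(\phi)(w)=\int_{\Gamma_A}\mathcal D_wg\,\mathrm dS+\int_{Z_A\setminus\Gamma_A}g\,\Theta(w)\,\mathrm d\gamma .\tag{3}
$$
If $g$ is independent of $\phi$, cellwise continuity of $g$ suffices for perturbations with $w_A=0$, and in particular for all perturbations of a domain integral.

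*Proof.* Multiply $g_K$ by a cut-off function equal to one near $K$, and apply Lemma 3.1 with $W=\mathcal V_h^n$. For the last statement, take $W=\{w:w_A=0\}$. ∎

**Remark 3.3.** Consider the linear case with only $\phi_k$ perturbed, and suppose that $|E(x)|=1$ almost everywhere. Write $\boldsymbol n_j=\nabla\psi_j/|\nabla\psi_j|$, and let $\theta_{ij}$ be the angle between $\boldsymbol n_i$ and $\boldsymbol n_j$. Then (3) gives the three formulas of [5].

- For $A=\emptyset$ we have $s_k=-w_k/|\nabla\phi_k|$, which is Theorem 3.10.
- For $A=\{i\}$ with $i\ne k$ we have $s_k=-w_k/|P\nabla\phi_k|$, which is Theorem 3.15.
- For $A=\{k\}$ we have $V=-w_k\boldsymbol n_k/|\nabla\phi_k|$ and $s_j=w_k\cot\theta_{jk}/|\nabla\phi_k|$. Summing over the cells gives Theorem 3.18.

The condition used in this remark is exactly what differentiability requires.

**Corollary 3.4.** In the linear case, let $\rho_A(\phi)\ge1$. Then $J_A$ is Fréchet differentiable at $\phi$ for every $g\in C^1$ if and only if, in every cell, $|E(x)|=1$ for $\mathrm d\gamma$-almost every $x\in Z_A\setminus\Gamma_A$.

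*Proof.* Under the condition, (3) is linear in $w$.

If the condition fails, then in some cell the polytope $Z_A$ has an $(m-1)$-dimensional face on whose relative interior $E$ is constant and $|E|\ge2$. Choose distinct numbers $a_j>0$ for $j\in E$. The facet normals active at a point of a simplex are independent. Hence there is $z\in\mathbb R^d$ with $\nabla\psi_j\cdot z=-a_j|P\nabla\psi_j|$ for the facet indices in $E$.

Choose a constant direction $w$ with
$$w_i=-\nabla\psi_i\cdot z\quad(i\in A),\qquad w_j=-\nabla\psi_j\cdot z-a_j|P\nabla\psi_j|\quad(j\in E).$$
This is consistent with $w_j=0$ for facets. Then $V=z-Pz$ and $s_j=a_j+\nu_j\cdot z$.

On the face, $\Theta(w)+\Theta(-w)$ is constant. It equals $\min a_j-\max a_j<0$ in the first case of (1), and it is positive in the second. Let $g$ be a non-negative bump centred at a relative interior point of the face, and let it vanish in all other cells. Then $\mathrm dJ_A(w)+\mathrm dJ_A(-w)\ne0$. ∎

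### 3.4. Arbitrary piecewise linear configurations

The hypothesis $\rho_A\ge1$ can fail. This happens, for instance, if the interface of integration lies in a mesh facet or in another interface, or if a level-set function vanishes on a cell. In the linear case we handle all such failures by row operations, similar to the shuffle algorithm for matrix pencils [13].

Fix $K$, $A$ and $w$. Regard affine functions as vectors in $\mathbb R^{d+1}$, and define
$$\omega_R(t)=\bigwedge_{j\in R}(\psi_j+tw_j).$$
This is a polynomial in $t$ of degree at most $|R|$. An index $j$ is *reducible* if $\psi_j=\sum_{i\in A\setminus\{j\}}c_i\psi_i$ for some numbers $c_i$, an empty sum being zero. To *reduce* it is to make the replacement
$$
(\psi_j,\,w_j)\ \leftarrow\ \Big(w_j-\sum_{i\in A\setminus\{j\}}c_iw_i,\ 0\Big).\tag{4}
$$

**Algorithm 1.**

1. Reduce indices in $A$ until none is reducible.
2. Reduce indices outside $A$ until none is reducible.
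3. Return the resulting functions $(\tilde\psi,\tilde w)$.

**Theorem 3.5.** In the linear case, let $\phi,w\in\mathcal V_h^n$ be arbitrary, $|A|\le d$ and $g\in C^1$.

(i) If $\omega_A$, or $\omega_{A\cup\{j\}}$ for some $j\notin A$, vanishes identically, then $J_A^K(\phi+tw)=0$ for all $t$.

(ii) Otherwise Algorithm 1 stops after at most $|A|$ reductions in Step 1 and at most $|A|+1$ reductions per index in Step 2. Its output has index at least one, and as $t\to0^+$,
$$
J_A^K(\phi+tw)=\int_{\tilde\Gamma_A}g\,\mathrm dS+t\left[\int_{\tilde\Gamma_A}\big(g'(w)+\nabla g\cdot\tilde V\big)\,\mathrm dS+\int_{\tilde Z_A\setminus\tilde\Gamma_A}g\,\tilde\Theta\,\mathrm d\gamma\right]+o(t).
$$
Here the objects with a tilde are built from $(\tilde\psi,\tilde w)$, and $\tilde Z_A\subset Z_A$. If $w_A=0$ and $g$ is independent of $\phi$, cellwise continuity of $g$ suffices.

(iii) If $g\in C^\infty$, then for some $t_0>0$ the function $t\mapsto J_A^K(\phi+tw)$ on $(0,t_0]$ extends to a $C^\infty$ function on $[0,t_0]$.

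*Proof.* (i) Suppose that $\Gamma_A(\psi+tw)$ contains a point $x$. The perturbed constraints in $A$ are independent and vanish at $x$, whereas each of the others is non-zero at $x$. Hence $\omega_A(t)$ and all $\omega_{A\cup\{j\}}(t)$ are non-zero.

(ii) For $t>0$, the operation (4) replaces $\psi_j+tw_j$ by
$$
t^{-1}\Big[(\psi_j+tw_j)-\sum_{i\in A\setminus\{j\}}c_i(\psi_i+tw_i)\Big].
$$
This leaves $\Gamma_A(\psi+tw)$ unchanged. A reduction in Step 1 divides $\omega_A$ and every $\omega_{A\cup\{j\}}$ by $t$. A reduction of $j$ in Step 2 divides $\omega_{A\cup\{j\}}$ by $t$. These remain non-zero polynomials, which gives the bounds on the number of reductions.

At termination, the functions $(\tilde\psi_i)_{i\in A\cup\{j\}}$ are independent for every $j$. Independent affine functions with a common zero have independent gradients, so the output has index at least one.

The span of the constraints in $A$ never decreases. Every original constraint that belongs to $A$, or that has been replaced, lies in the final span and so vanishes on $\tilde Z_A$. The other constraints are unchanged. Thus $\tilde Z_A\subset Z_A\subset K$.

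The expansion now follows from Lemma 3.1 for the family $\tilde\psi$. We take $W=\mathbb R$, the perturbations $t\tilde w_j$, and the integrand $g_K(x,\phi+tw)$ cut off away from $K$. If $w_A=0$, Step 1 is void and $\tilde w_A=0$, so the last statement of that lemma applies.

(iii) Choose $t_0$ so that each minor of the coefficient matrix of $(\psi_j+tw_j)_j$ has constant sign, possibly zero, on $(0,t_0]$. By Cramer's rule, these signs determine which sets of constraints define vertices of the polytope $Z_A(\psi+tw)$, and which constraints vanish at each vertex. They also determine the rank of the gradients in $A$. Hence either $\Gamma_A(\psi+tw)$ is empty throughout, or it is the relative interior of an $m$-polytope with a constant face lattice.

In the second case, subdivide the polytope barycentrically, using the average of the vertices of each face. The vertices of the resulting simplices are rational in $t$ and remain in $K$, so they are analytic at $t=0$. The volume of each simplex is the square root of a sum of squares of analytic functions. Near $0$ it therefore equals $t^l$ times an analytic function, for some integer $l\ge0$. The mean of $g$ over each simplex is smooth in $t$, and the claim follows. ∎

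**Remark 3.6.** Theorem 3.5 fails for quadratic level sets. Let $d=2$, $\phi=x_2-x_1^2$ and $w=1$. Let $g$ be the indicator of a cell $K$ that agrees with $\{x_2\le0\}$ near the origin. Then $J_{\{1\}}(\phi+tw)=2\sqrt t+o(\sqrt t)$. The hypothesis of Theorem 3.2 therefore cannot simply be dropped for curved interfaces.

## 4. Higher derivatives and sharp regularity

### 4.1. A recursion for the derivatives

When the index is at least two, the right side of (3) consists of cut integrals of the same kind, so it can be differentiated again.

**Theorem 4.1.** Let $k\ge1$, $\rho_A^K(\phi)\ge k$ and $g\in C^k$. Then $J_A^K$ is $C^{k-1,1}$ near $\phi$, and its derivatives of order $k-1$ have semiderivatives in every direction. If $k\ge2$, then near $\phi$
$$
\mathrm dJ_A^K(\,\cdot\,;g)(w)=J_A^K(\,\cdot\,;\mathcal D_wg)+\sum_{j\notin A}J^K_{A\cup\{j\}}\big(\,\cdot\,;g\,s_j(w)\big).\tag{5}
$$
The derivatives up to order $k-1$ are obtained by iterating (5), and the final semiderivative by applying (3) to each term.

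*Proof.* We use induction on $k$, for all $A$ simultaneously. The case $k=1$ is Theorem 3.2.

Let $k\ge2$. By Proposition 2.2(i), the hypothesis holds in a neighbourhood of $\phi$. No set $A\cup\{j,j'\}$ is degenerate there. The points with $|E(x)|\ge2$ thus lie in finitely many manifolds of dimension $m-2$, and there are no such points if $m\le1$. Up to a null set, $Z_A\setminus\Gamma_A$ is then the disjoint union of the sets $\Gamma_{A\cup\{j\}}$, and $\Theta=s_j$ on each of them. Hence (3) becomes (5), which is linear in $w$.

For fixed $w$, the integrands $\mathcal D_wg$ and $gs_j(w)$ are $C^{k-1}$ near $Z_A\times\{\phi\}$ and $Z_{A\cup\{j\}}\times\{\phi\}$, respectively. By Proposition 2.2(ii), each term in (5) has index at least $k-1$. The induction hypothesis applies to each term. ∎

**Corollary 4.2.** Let $\rho_\emptyset(\phi)\ge3$, and let $g\in C^\infty$ be independent of $\phi$. Write $\hat w_j=w_j/|\nabla\psi_j|$, and define $\boldsymbol n_j$ and $\theta_{ij}$ as in Remark 3.3. For level sets of any degree, the shape Hessian of the domain integral is
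$$
\begin{aligned}
\mathrm d^2J_\emptyset^K(\phi)(w,v)={}&\sum_{i=1}^n\int_{\Gamma_{\{i\}}}\frac1{|\nabla\phi_i|}\nabla\cdot\Big(\frac{g\,w_iv_i}{|\nabla\phi_i|}\boldsymbol n_i\Big)\,\mathrm d\mathcal H^{d-1}\\
&+\sum_{\{i,j\}\subset\mathcal I_K}\int_{\Gamma_{\{i,j\}}}g\,\frac{\hat w_i\hat v_j+\hat w_j\hat v_i-\cos\theta_{ij}\,(\hat w_i\hat v_i+\hat w_j\hat v_j)}{\sin\theta_{ij}}\,\mathrm d\mathcal H^{d-2},
\end{aligned}
$$
where the second sum is over unordered pairs of distinct indices.

*Proof.* By (5), $\mathrm dJ^K_\emptyset(w)=\sum_iJ^K_{\{i\}}(\,\cdot\,;-g\hat w_i)$. Apply (5) again with $A=\{i\}$ and direction $v$. Here
$$V=-\hat v_i\boldsymbol n_i,\qquad \operatorname{div}_\Gamma V=-\hat v_i\nabla\cdot\boldsymbol n_i,\qquad s_j=-\frac{\hat v_j-\hat v_i\cos\theta_{ij}}{\sin\theta_{ij}},$$
and $(-g\hat w_i)'(v)=g\hat w_i\,\partial_{\boldsymbol n_i}v_i/|\nabla\phi_i|$. Collecting terms gives the formula. ∎

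### 4.2. Simple degeneracies

For the rest of this section we work in the linear case, with $A\subset\{1,\dots,n\}$ and $1\le k\le d-|A|$. To prove sharpness, we first move to a nearby configuration that has a single degeneracy of lowest order. We then compute the jump of the $k$th derivative there.

Let $\sigma$ be a mesh simplex of codimension $q\ge0$. Let $A\subset I\subset\{1,\dots,n\}$ satisfy $|I\setminus A|+q=k+1$. Fix $i_0\in I$ and non-zero numbers $(c_i)_{i\in I}$ with $c_{i_0}=1$, and put
$$u=\sum_{i\in I}c_i\phi_i .$$
For a cell $K\supset\sigma$, let $B_K$ index the $q$ vertices of $K$ outside $\sigma$, and let $C_K=I\cup B_K$. We call $\phi$ *simple* for these data if the following hold.

- **(S1)** The function $u$ vanishes at the vertices of $\sigma$ and at no other node.
- **(S2)** The gradients along $\sigma$ of the $\phi_i$ with $i\in I\setminus\{i_0\}$ are independent. At some point $x_*$ in the relative interior of $\sigma$, we have $\phi_i=0$ for $i\in I$ and $\phi_i<0$ for $i\notin I$.
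- **(S3)** The only degenerate sets $R\supset A$ with $|R\setminus A|\le k+1$, in any cell, are the sets $C_K$ in the cells $K\supset\sigma$.

By Proposition 2.2(i), these properties persist under small changes to the nodal values of $\phi_{i_0}$ outside $\sigma$.

**Lemma 4.3.** If $\rho_A(\phi)\le k$, then every neighbourhood of $\phi$ contains a simple configuration for which either $i_0\notin A$ or $I=A$.

*Proof.* Take a degenerate set $R\supset A$ with $|R\setminus A|\le k+1$, and a vertex $x_0$ of the polytope $Z_R$. The gradients of the constraints that vanish at $x_0$ span $\mathbb R^d$ and are dependent. There are thus at least $d+1\ge|A|+k+1$ such constraints. Adding some of them to $R$, we may assume that $|R\setminus A|=k+1$.

Write $R=I\cup B$. Proposition 2.2(iv) gives a face $\sigma\ni x_0$ of codimension $q=|B|$, and a non-trivial combination $u=\sum_{i\in I}c_i\phi_i$ that vanishes on $\sigma$.

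Keep $u$ fixed and change the zero coefficients slightly. Solve the relation again for one function whose coefficient was already non-zero. After this small change of $\phi$, all the $c_i$ are non-zero and the $\phi_i$ with $i\in I$ still vanish at $x_0$. Choose $i_0\in I$, outside $A$ if possible, and normalise so that $c_{i_0}=1$.

From now on we stay in the linear space
$$L=\Big\{\phi\in\mathcal V_h^n:\ \sum_{i\in I}c_i\phi_i=0\text{ on }\sigma\Big\}.$$
Its free coordinates are the nodal values of the $\phi_i$ with $i\ne i_0$, together with the nodal values of $u$ outside $\sigma$.

Choose $x_*$ in the relative interior of $\sigma$ and close to $x_0$. Since $|I|-1\le d-q$, we can achieve (S2) by adding small affine functions to the $\phi_i$ with $i\ne i_0$. Property (S2) is open in $L$, and (S1) holds on an open dense subset of $L$.

It remains to show that (S3) holds on a dense subset of the configurations satisfying (S1) and (S2). Consider a degenerate set $R'=I'\cup B'\supset A$ with $|R'|\le|R|\le d+1$. It makes $(\phi_i)_{i\in I'}$ dependent on a face $\sigma'$ with $d+1-|B'|\ge|I'|$ vertices. This is an algebraic condition on the nodal values. There are three cases.

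- Suppose $I\not\subset I'$. The functions $(\phi_i)_{i\in I'}$ can be prescribed arbitrarily within $L$, because the relation can be solved for an index in $I\setminus I'$. The condition thus defines a proper algebraic subset of $L$.
- Suppose $I\subset I'$ and $\sigma'\not\subset\sigma$. Replace $\phi_{i_0}$ by $u$ in the family. We can make $u|_{\sigma'}$ non-zero and choose the other members freely, so the subset is again proper.
- Suppose $I\subset I'$ and $\sigma'\subset\sigma$. Then $|R'|\le|R|$ forces $I'=I$ and $\sigma'=\sigma$, so $R'=C_K$.

A finite union of proper algebraic subsets is nowhere dense, which completes the proof. ∎

At a simple configuration, put $c_j=u(x_j)$ for $j\in B_K$. On $K$ we have $u=\sum_{j\in B_K}c_j\lambda_j$, that is,
$$\sum_{j\in C_K}c_j\psi_j=0.\tag{6}$$
The polytope $\Sigma=Z_{C_K}\subset\sigma$ does not depend on $K$. By (S2), it has dimension $d-|A|-k$. We write
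$$\operatorname{Gr}_K(R)=\big[\det(\nabla\psi_i\cdot\nabla\psi_j)_{i,j\in R}\big]^{1/2},\qquad\operatorname{Gr}_K(\emptyset)=1.$$
By (S2) and (S3), both $\operatorname{Gr}_K(C_K\setminus\{i_0\})$ and $\operatorname{Gr}_K(A)$ are positive.

**Lemma 4.4.** Let $\phi$ be simple, and let $g\in C^\infty$ be independent of $\phi$. Let $e$ be the direction with $e_{i_0}\equiv1$ and all other components zero. Then the right and left $k$th derivatives of $t\mapsto J_A(\phi+te)$ at $0$ differ by
$$
\sum_{K\supset\sigma}\frac{\operatorname{Gr}_K(A)}{\operatorname{Gr}_K(C_K\setminus\{i_0\})}\ \prod_{j\in C_K\setminus A}\Big(-\frac1{c_j}\Big)\int_\Sigma g_K\,\mathrm d\mathcal H^{d-|A|-k}.\tag{7}
$$

*Proof.* By (S3), $\rho_A=k$. Fix a cell $K$.

*Step 1: the jump is a multiple of $\int_\Sigma g_K$.* Along the line $\phi+te$ the gradients do not change, so all the velocities $V$ and speeds $s_j$ are constants. Applying (5) $k-1$ times gives
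$$
\frac{\mathrm d^{k-1}}{\mathrm dt^{k-1}}J_A^K(\phi+te;g)=\sum_{R\supset A,\ |R\setminus A|\le k-1}J_R^K(\phi+te;L_Rg).
$$
Each $L_R$ is a differential operator with constant coefficients, of order at most $k-1-|R\setminus A|$.

The terms with $|R\setminus A|\le k-2$ have index at least two, so they are differentiable. If $|R\setminus A|=k-1$, then $L_R$ is a number. By (3), the derivative of this term jumps by
$$
L_R\int_{Z_R\setminus\Gamma_R}g\,\big(\Theta(e)+\Theta(-e)\big)\,\mathrm d\gamma .
$$
The integrand vanishes unless two active constraints $j,j'\notin R$ have parallel conormals. In that case $R\cup\{j,j'\}$ is degenerate. By (S3), we then have $K\supset\sigma$ and $R\cup\{j,j'\}=C_K$, so the point lies in $\Sigma$.

The constraints outside $C_K$ are affine and negative at $x_*$. They are therefore negative almost everywhere on $\Sigma$, and $\Theta(\pm e)$ are constant almost everywhere on $\Sigma$. Thus the jump for the cell $K$ is $\kappa_K\int_\Sigma g_K$, where $\kappa_K$ does not depend on $g$ and vanishes unless $K\supset\sigma$.

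*Step 2: the value of $\kappa_K$.* Let $K\supset\sigma$. Use the coordinates $\xi_j=\psi_j$ for $j\in C_K\setminus\{i_0\}$, together with orthonormal coordinates $\eta$ of the orthogonal projection onto the affine hull of $\Sigma$, centred at $x_*$. Then
$$\mathrm dx=\frac{\mathrm d\xi\,\mathrm d\eta}{\operatorname{Gr}_K(C_K\setminus\{i_0\})},\qquad \psi_{i_0}+t=t-\sum_{j\in C_K\setminus\{i_0\}}c_j\xi_j,$$
where the second identity is (6).

Choose $g=\zeta(\eta)\prod_j\beta(\xi_j)$, where $\zeta$ and $\beta$ are smooth, $\int\zeta=1$, and $\beta=1$ near $0$. Take their supports so small that the constraints outside $C_K$ are negative on the support of $g$. Then $\int_\Sigma g=1$.

For $j\in C_K\setminus A$, define
$$
b_j(r)=|c_j|^{-1}\beta(r/c_j)\,\mathbf 1_{\{r/c_j<0\}}\quad(j\ne i_0),\qquad b_{i_0}(r)=\mathbf 1_{\{r<0\}} ,
$$
the last function being present only if $i_0\notin A$. By the coarea formula, surface measure on the perturbed flat is $\operatorname{Gr}_K(A)\prod_{i\in A}\delta(\psi_i+te_i)\,\mathrm dx$. Substituting $r_j=c_j\xi_j$, we find, whether or not $i_0\in A$, that
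$$
J_A^K(\phi+te;g)=\frac{\operatorname{Gr}_K(A)}{\operatorname{Gr}_K(C_K\setminus\{i_0\})}\,b(t),
$$
where $b$ is the convolution of the $k+1$ functions $b_j$.

In the sense of distributions, $b_j'$ equals $-c_j^{-1}\delta_0$ plus a smooth function of compact support. Hence $b^{(k+1)}$ equals $\prod_j(-c_j^{-1})\,\delta_0$ plus a smooth function. So $b^{(k)}$ jumps by $\prod_j(-c_j^{-1})$ at $0$. This determines $\kappa_K$, and summing over the cells gives (7). ∎

### 4.3. The exact order of smoothness

**Theorem 4.5.** In the linear case, let $A\subset\{1,\dots,n\}$ and $1\le k\le d-|A|$. Let $g\in C^\infty$ be independent of $\phi$ and positive on every closed cell. For any $\phi\in\mathcal V_h^n$, the following are equivalent.

(a) $\rho_A(\phi)>k$.

(b) $J_A$ is $C^{k,1}$ in a neighbourhood of $\phi$.

(c) $J_A$ is $k$ times differentiable in a neighbourhood of $\phi$.

For $k=d-|A|$, they are also equivalent to $J_A$ being $C^\infty$ near $\phi$.

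*Proof.* Theorem 4.1 shows that (a) implies (b), and (b) clearly implies (c). Once the equivalence is proved, the last statement follows from Proposition 2.2(iii) and Theorem 4.1.

Suppose that (a) fails, and fix a neighbourhood of $\phi$. By Lemma 4.3, it contains a simple configuration. Vary the values $u_j=u(x_j)$ at the nodes outside $\sigma$, keeping $\phi_i$ fixed for $i\ne i_0$. Small variations preserve simplicity, and they change neither $\Sigma$ nor $\operatorname{Gr}_K(C_K\setminus\{i_0\})$. The jump (7) is therefore a non-zero constant times
$$
\Lambda(u)=\sum_{K\supset\sigma}a_K\frac{\operatorname{Gr}_K(A)}{\prod_{j\in B_K}u_j},
$$
with constants $a_K>0$. It suffices to show that $\Lambda$ does not vanish on any open set, since a non-zero jump contradicts (c).

*Case $i_0\notin A$.* Each $\operatorname{Gr}_K(A)$ is a positive constant. Different cells have different sets $B_K$. Thus $\Lambda$ is a non-zero polynomial in the variables $1/u_j$, and it cannot vanish on an open set.

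*Case $I=A$.* Now $q=k+1\ge2$. The Gram determinant is unchanged if we replace $\nabla\phi_{i_0}$ by $\nabla u=\sum_{j\in B_K}u_j\nabla\lambda_j$. Hence $\operatorname{Gr}_K(A)=\sqrt{Q_K}$, where $Q_K$ is a quadratic form in $(u_j)_{j\in B_K}$. It is positive definite, because the gradients indexed by $C_K\setminus\{i_0\}$ are independent.

The function $\Lambda$ is real analytic on each open orthant. If it vanishes on an open set, it therefore vanishes on a whole orthant. Fix a cell $K_0\supset\sigma$ and write $B_0=B_{K_0}$. In the identity $\Lambda=0$, replace $u_j$ by $\varepsilon u_j$ for $j\in B_0$, multiply by $\varepsilon^{q-1}\prod_{j\in B_0}u_j$, and let $\varepsilon\to0^+$.

- The term of $K_0$ equals $a_{K_0}\sqrt{Q_{K_0}}$ for every $\varepsilon$.
- A term with $|B_K\cap B_0|\le q-2$ tends to zero.
- A term with $|B_K\cap B_0|=q-1$ tends to a constant multiple of $u_j$, where $\{j\}=B_0\setminus B_K$.

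Thus $\sqrt{Q_{K_0}}$ is linear on an open subset of $\mathbb R^q$, so $Q_{K_0}$ has rank at most one. This contradicts its positive definiteness, since $q\ge2$. ∎

**Remark 4.6.** Taking $g=1$ gives the exact local smoothness of phase volumes and interface areas. The table lists some cases for $d=3$. In each row we assume that the listed degeneracy attains the minimum in the definition of $\rho_\emptyset$. The last column refers to an interface that takes part in it.

| Degeneracy | $\rho_\emptyset$ | Phase volume | Interface area |
|---|---|---|---|
| An interface contains a node, or a junction line meets a mesh edge | 3 | $C^{2,1}$, not $C^3$ | $C^{1,1}$, not $C^2$ |
| An interface contains a mesh edge, or three interfaces share a line in a cell | 2 | $C^{1,1}$, not $C^2$ | Lipschitz, not $C^1$ |
| An interface contains a mesh facet, or two interfaces coincide in a cell | 1 | Lipschitz, not $C^1$ | not $C^1$, and may jump |

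## 5. Examples

### 5.1. Coincident interfaces

Take two piecewise linear level-set functions, neither of which vanishes identically on a cell. Let $\Omega_{ab}$ be the phase in which they have the signs $a,b\in\{-,+\}$. For continuous costs $f_{ab}$, consider
$$\mathcal J(\phi_1,\phi_2)=\sum_{a,b}\int_{\Omega_{ab}}f_{ab}\,\mathrm dx .$$
Suppose that $\min(f_{-+},f_{+-})>\max(f_{--},f_{++})$ on $\overline D$, which is an open condition on the data. Then $\mathcal J(\phi_1,\phi_1)<\mathcal J(\phi_1,\phi_2)$ unless both mixed phases are empty. Hence, at any minimiser, every material interface belongs to both zero level sets.

Now let $\phi_1=\phi_2$ have no zero nodal value. Let $\Gamma$ be the common interface, and put $s_i=-w_i/|\nabla\phi_1|$. Applying Theorem 3.2 to the four phases gives
$$
\mathrm d\mathcal J(w)=\int_\Gamma\Big[f_{--}\min(s_1,s_2)-f_{++}\max(s_1,s_2)+f_{-+}(s_1-s_2)^++f_{+-}(s_2-s_1)^+\Big]\,\mathrm dS .
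$$
The last two terms measure the cost of opening a layer of a new phase.

If $w_1\ge0$ and $w_2=0$, the volume of $\Omega_{--}$ has right derivative $-\int_\Gamma w_1/|\nabla\phi_1|\,\mathrm dS$ and left derivative zero. The agreement of the two semiderivatives in [5, Theorem 3.10(ii)] thus requires coincident interfaces to be excluded.

The integral over the interface $\{\phi_1=0,\ \phi_2<0\}$ has index zero at this configuration. Suppose that $w_2-w_1$ does not vanish identically on $\Gamma\cap K$ for any cut cell $K$. Algorithm 1 then replaces $\phi_2$ by $w_2-w_1$, and by Theorem 3.5 the integral tends to $\int_{\Gamma\cap\{w_2<w_1\}}g\,\mathrm dS$ as $t\to0^+$. The limit depends on the direction, so this integral is discontinuous in general.

### 5.2. A discrete state equation

Consider a state equation and an objective of the form
$$\mathbf M(\phi)\mathbf u=\mathbf l(\phi),\qquad \mathcal J(\phi)=\mathbf u^\top\mathbf F(\phi)\mathbf u,$$
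as in the diffusion problem of [5]. Assume that the finite element space and the ghost-penalty facets are fixed near $\phi$, and that $\mathbf M(\phi)$ is invertible. Assume also that each entry of $\mathbf M$, $\mathbf l$ and $\mathbf F$ is a constant plus a finite sum of cut integrals with smooth integrands and index at least $k\ge1$.

The state and the objective are smooth functions of these entries. By Theorems 3.2 and 4.1 and the chain rule, both are $C^{k-1,1}$ near $\phi$ and have semiderivatives in every direction. Differentiating the state equation gives $\mathbf M\,\mathrm d\mathbf u=\mathrm d\mathbf l-\mathrm d\mathbf M\,\mathbf u$. Therefore
$$
\mathrm d\mathcal J(w)=\mathbf u^\top\mathrm d\mathbf F(w)\,\mathbf u+\mathbf p^\top\big(\mathrm d\mathbf l(w)-\mathrm d\mathbf M(w)\,\mathbf u\big),\qquad \mathbf M^\top\mathbf p=(\mathbf F+\mathbf F^\top)\mathbf u .
$$
Under the stated assumptions, this justifies the adjoint calculation that is carried out formally in [5]. A single adjoint solve suffices even when $\mathrm d\mathcal J$ is nonlinear in $w$.

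## 6. Summary, conclusions, and outlook

Treating level sets and mesh facets as one family of constraints leads to a single semiderivative formula (3) for phases, interfaces and junctions. It holds for level sets of any degree whenever the transversality index is at least one. When the index is larger, the formula can be iterated to give higher derivatives.

For piecewise linear level sets on simplices, Theorem 3.5 gives the one-sided expansion at every configuration and in every direction. Theorem 4.5 shows that the index determines the local smoothness exactly for fixed smooth positive integrands.

Two questions are not settled here. For curved level sets, the index gives only a lower bound on the smoothness, and tangential contact can produce fractional powers, as in Remark 3.6. For state equations, we have not treated perturbations that change the active finite element space.
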